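# A Nearly Instance-Optimal Sandwich Algorithm for Approximating Efficient Sets with Any Number of Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome space methods for optimizing over efficient sets rest on an approximation of the efficient outcomes. For a maximization problem with $k$ nonnegative criteria, let $N(\varepsilon)$ be the number of points or of inequalities, whichever is larger, needed to approximate the dominated convex hull of the outcomes within a factor $1+\varepsilon$. Every correct deterministic method based on weighted sums must solve at least $N(\varepsilon)$ of them. We give a deterministic algorithm which, for $\varepsilon\le 1/k$, certifies the accuracy $\varepsilon$ after $O(k^{9/2}\ln^3(1/\varepsilon)\,N(\delta))$ weighted sums, where $\delta$ is of order $\varepsilon/(k^2\ln(1/\varepsilon))$. Computations in the outcome space are not counted. In particular, the algorithm attains the optimal exponent of $1/\varepsilon$ on every single problem. For fixed $k$, its effort is within a factor polylogarithmic in $1/\varepsilon$ of the size of any conical partition having the same accuracy $\varepsilon$ on all cones. For $k$ divisible by three, there is a problem on which it solves $\varepsilon^{-1/2+o(1)}$ weighted sums at most, while every such partition needs order $\varepsilon^{-k/6}$ cones.

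**Key words:** Multiple objective programming, Optimizing over efficient sets, Sandwich algorithm, Conical algorithm, Instance optimality

## 1. Introduction

We consider the multiple objective programming problem

$$\max\ c_i(x)\ \ (i=1,\dots,k),\quad\text{s.t. } x\in X, \tag{MOP}$$

where $k\ge2$, the set $X\subset\mathbb R^n$ is nonempty and compact, and $c=(c_1,\dots,c_k)$ is continuous. We assume that the criteria are nonnegative on $X$, which a translation always achieves, and that none of them vanishes identically.

A point $x\in X$ is *efficient* if no $y\in X$ satisfies $c(y)\ge c(x)$ and $c(y)\ne c(x)$. It is *weakly efficient* if no $y\in X$ satisfies $c(y)>c(x)$. Let $E_X$ and $W_X$ be the sets of these points. The problem of minimizing a continuous function $f$ over $E_X$ goes back to Philip [18]. Its usual relaxation is

$$\min\{f(x):x\in W_X\}. \tag{P$'$}$$

Thoai [21] treats these problems by partitioning the outcome space $\mathbb R^k$ into cones. For $k=2$ he subdivides by the chord rule (cf. [2, 20]). In the linear case each subdivision then takes place at a new break point of the efficient curve, so the effort is governed by the problem at hand. For $k\ge3$ he proves convergence under exhaustive subdivision, without a bound on the effort. This leads to the following question. Is there an algorithm, for any number of criteria, which on each problem solves hardly more scalar programs than that particular problem requires?

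Many inner, outer and sandwich approximation methods are available for $k\ge3$ (cf., e.g., [4, 14, 19]), and worst-case rates are known for several of them [1, 3, 15]. The best possible worst-case order, $\varepsilon^{-(k-1)/2}$, is that of a ball. It can be far from what a given problem needs. The following results are closer to our question.

- For $k=2$, Daskalakis, Diakonikolas and Yannakakis [8] compare the chord rule with the smallest approximation of each instance. For the Hausdorff distance they obtain the ratio $\Theta(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$. They also show that no weighted sum method has a constant ratio.
- A polytope can be reconstructed from *exact* linear optimizations, in a number governed by its numbers of vertices and facets [10, 12]. This does not cover a body which is only close to a simple polytope.
- From inexact optimizations, a polytope can be learned with polynomially many calls when the accuracy is a constant [5].
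- For fixed $k$, approximations of nearly minimal size can be selected by covering methods [7, 9]. These methods economize on the output, rather than on the number of scalar programs.

The purpose of this paper is to answer the question for all $k$, up to factors polynomial in $k$ and $\ln(1/\varepsilon)$. Such a factor enters twice: in the number of scalar programs, and in the tolerance at which the requirement of the problem is measured (Theorem 1). Neither $X$ nor the criteria need to be convex for this result.

The new ingredient is an ascent step. The solution of a weighted sum may lie in the middle of an almost flat part of the efficient surface, and storing it then achieves little. We first move it to an approximate local maximum of a *convex* potential. We show that the resulting point stands in for a vertex of the unknown best approximation, and that each such vertex is used only $O(\ln(1/\varepsilon))$ times. Inequalities are treated in the same way by polarity.

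In the next section we formulate the approximation problem and relate it to Problem (P′). The algorithm is established in Section 3. Section 4 compares it with conical partitions, and the last section states the limits of the results.

## 2. Formulation as an approximation problem for a pair of polar sets

For $U\subset\mathbb R^k_+$ let

$$h_U(\lambda)=\sup_{u\in U}\lambda\cdot u,\qquad U^*=\{\lambda\in\mathbb R^k_+:h_U(\lambda)\le1\}.$$

The set $U^*$ is the anti-blocker of $U$ (cf. [11]). By separation, $U^{**}$ is the smallest closed convex subset of $\mathbb R^k_+$ which contains $U$ and is closed under decreasing coordinates within $\mathbb R^k_+$. On $\mathbb R^k_+$, the function $h_{U^*}$ is the gauge of $U^{**}$. Define

$$G=c(X)^{**}.$$

Both $G$ and $G^*$ are compact convex sets with nonempty interior, and $G^{**}=G$. If $X$ is convex and the criteria are concave, then $G=\{z\ge0:z\le c(x)\text{ for some }x\in X\}$. The elements $b$ of $G^*$ are the valid inequalities $b\cdot c(x)\le1$ with nonnegative coefficients. For $\lambda\ge0$, the value $h_G(\lambda)$ is the optimal value of the *weighted sum*

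$$\max\{\lambda\cdot c(x):x\in X\}. \tag{1}$$

A solution of (1) is called a *call*.

Finite sets $A\subset G$ and $B\subset G^*$ give the sandwich $A^{**}\subset G\subset B^*$. Its *gap* is

$$g(A,B)=\sup\{\lambda\cdot v:\lambda\in A^*,\ v\in B^*\}-1. \tag{2}$$

We call $(A,B)$ an *$\varepsilon$-certificate* if $g(A,B)\le\varepsilon$. This is equivalent to $B^*\subset(1+\varepsilon)A^{**}$, and also to $A^*\subset(1+\varepsilon)B^{**}$. If $A\subset c(X)$, then $A$ is an $\varepsilon$-convex Pareto set in the sense of [9], and $B$ proves this fact.

For $S\in\{G,G^*\}$, let $n(S,\varepsilon)$ be the least cardinality of a set $T\subset S$ with $S\subset(1+\varepsilon)T^{**}$, that is, with $h_S\le(1+\varepsilon)h_T$ on $\mathbb R^k_+$. Put

$$N(\varepsilon)=\max\{n(G,\varepsilon),\,n(G^*,\varepsilon)\}.$$

These numbers are finite. They do not change when the criteria are multiplied by positive constants.

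PROPOSITION 1. *(i) Every $\varepsilon$-certificate satisfies $|A|\ge n(G,\varepsilon)$ and $|B|\ge n(G^*,\varepsilon)$.*

*(ii) Consider a deterministic method which sees the problem only through optimal outcomes of weighted sums. Suppose that, for every problem and every choice of optimal outcomes, it returns a set $A$ of observed outcomes with $G\subset(1+\varepsilon)A^{**}$. Then it makes at least $N(\varepsilon)$ calls on every problem.*

*Proof.* (i) We have $G\subset B^*\subset(1+\varepsilon)A^{**}$ and $G^*\subset A^*\subset(1+\varepsilon)B^{**}$.

(ii) Let $B$ consist of the vectors $\lambda/h_G(\lambda)$ for the nonzero weights used. Suppose that some $v\in B^*$ lies outside $(1+\varepsilon)A^{**}$. Consider the problem with feasible set $\operatorname{conv}(G\cup\{v\})$ and criteria $c(x)=x$. All answers remain optimal for it, so the method returns the same set $A$, which is now wrong. Hence $(A,B)$ is an $\varepsilon$-certificate, and (i) applies. □

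One certificate serves Problem (P′) for all functions $f$ simultaneously.

PROPOSITION 2. *Let $X$ be convex, let the criteria be concave, and let $(A,B)$ be an $\varepsilon$-certificate. For $b\in B$ define the convex set*

$$X_b=\{x\in X:(1+\varepsilon)\,b\cdot c(x)\ge1\}.$$

*Then $W_X\subset\bigcup_{b\in B}X_b$. A minimizer $x_\varepsilon$ of $f$ over this union satisfies $f(x_\varepsilon)\le\min_{W_X}f$, and no $y\in X$ has $c(y)>(1+\varepsilon)c(x_\varepsilon)$. Every cluster point of $x_\varepsilon$ for $\varepsilon\to0$ solves Problem (P′).*

*Proof.* Let $e=(1,\dots,1)$. If $x\in X$ lies in no $X_b$, then $(1+\varepsilon)(c(x)+te)\in B^*$ for some $t>0$. Hence $c(x)+te\in A^{**}\subset G$, and $x\notin W_X$. If $x\in X_b$ and $c(y)>(1+\varepsilon)c(x)$, then $b\cdot c(y)>1$, which is impossible. The last statement follows by continuity. □

For convex $f$, the point $x_\varepsilon$ is found by solving $|B|$ convex programs.

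## 3. Sandwich algorithm with ascent steps

Let $0<\varepsilon\le1/k$. We use the parameters

$$L=\ln\frac1\varepsilon,\qquad \delta=\frac{2^{-28}\varepsilon}{k^2L},\qquad \eta=\frac\delta3,\qquad \Lambda=20kL,\qquad r=\frac{2^{-11}}{\sqrt k}.$$

Calls need not be exact. We only assume that a call with weight $\lambda$ returns an outcome $z\in c(X)$ with $(1+\eta)\lambda\cdot z\ge h_G(\lambda)$. For $\lambda\neq0$ it then also gives the valid inequality

$$b(\lambda,z)=\frac{\lambda}{(1+\eta)\,\lambda\cdot z}\in G^*. \tag{3}$$

At the beginning we make calls with the unit vectors $e^1,\dots,e^k$, obtaining $z^1,\dots,z^k$. We scale the criteria so that $z^i_i=1$. Then

$$e^i\in G\quad(i=1,\dots,k),\qquad G\subset[0,1+\eta]^k. \tag{4}$$

All constants implied by $O(\cdot)$ in this section are absolute. We first describe the basic operations.

### 3.1. OPTIMIZING OVER $G$ AND $G^*$

Let $S\in\{G,G^*\}$ and $y\in\mathbb R^k_+\setminus\{0\}$. An *answer for $S$ at $y$* is a point $z\in S$ with $(1+\delta)\,y\cdot z\ge h_S(y)$. For $S=G$, one call gives an answer. For $S=G^*$ we use the classical center of gravity method [17].

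PROPOSITION 3. *An answer for $G^*$ can be computed with $O(kL)$ calls.*

*Proof.* Scale the given vector $y$ so that its largest coordinate is $1$. Let

$$m=\min\{h_G(\lambda):\lambda\ge0,\ \lambda\cdot y=1\}=1/h_{G^*}(y).$$

By (4), $\max_i\lambda_i\le h_G(\lambda)\le2\sum_i\lambda_i$ for $\lambda\geq0$. Hence $1/k\le m\le2$, and a minimizer $\bar\lambda$ lies in $D=\{\lambda\in[0,2]^k:\lambda\cdot y=1\}$. Since $h_G\le4k$ on $D$, we have $h_G\le(1+\eta)m$ on the set

$$D'=\bar\lambda+s(D-\bar\lambda),\qquad s=\eta/(4k^2).$$

Starting with $D$, make a call at the centroid $\lambda^t$ of the current polytope. If $z$ is the outcome returned, keep the part where $\lambda\cdot z\le\lambda^t\cdot z$. If $\lambda\cdot z$ is constant on $D$, then $\lambda^t\cdot z\le m$, and we stop. Otherwise, by Grünbaum's theorem [13], each side of the cut contains at least the fraction $\exp(-1)$ of the volume, measured in the affine hull of $D$.

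Thus some point $\lambda\in D'$ is removed within $O(k\ln(1/s))=O(kL)$ steps. At that step, $\lambda^t\cdot z<\lambda\cdot z\le(1+\eta)m$. Choose the step with the smallest value $\lambda^t\cdot z$. The corresponding vector (3) satisfies

$$b\cdot y\ge\frac1{(1+\eta)^2m}\ge\frac{h_{G^*}(y)}{1+\delta}.\qquad\square$$

### 3.2. EXCESS AND SMOOTHED EXCESS

Let $S\in\{G,G^*\}$, and let $U\subset S$ be a finite set such that $U^*$ is bounded. The *excess* of $w\in\mathbb R^k$ over $U$ is

$$\operatorname{ex}_U(w)=\max_{\lambda\in U^*}\lambda\cdot w-1.$$

It does not increase when $U$ is enlarged. In this and the next subsection, $H$ and $R$ are numbers satisfying

$$\frac\varepsilon3\le H\le R-1\le(2+\sqrt k)H,\qquad R\le\min\Big\{2k,\frac{13H}{\varepsilon}\Big\},\qquad h_S\le R\ \text{ on }U^*. \tag{5}$$

Put

$$\tau=\frac H{4\Lambda},\qquad \omega=32\tau r^2.$$

By (5) and the choice of $\delta$,

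$$\delta R\le\frac{13H}{2^{28}k^2L}\le\frac{H}{80\cdot2^{17}k^2L}=\omega. \tag{6}$$

Our potential is the convex function

$$\Phi(w)=\tau\ln\left(\frac1{\operatorname{vol}U^*}\int_{U^*}\exp\Big(\frac{\lambda\cdot w-1}\tau\Big)\,d\lambda\right).$$

Up to scaling and a constant, this is the logarithmic Laplace transform of $U^*$, whose conjugate is the entropic barrier of Bubeck and Eldan [6]. It depends only on $U$ and $H$, so evaluating it requires no calls.

For a point $z$, let $\mu_z$ be the probability measure on $U^*$ with density proportional to $\exp(\lambda\cdot z/\tau)$. Let $y$ be its mean. Write its covariance matrix, which is positive definite, as $\sum_{i=1}^kd^i(d^i)^T$. The standard deviation of $\lambda\cdot p$ under $\mu_z$ is then

$$\sigma(p)=\Big(\sum_{i=1}^k(d^i\cdot p)^2\Big)^{1/2}.$$

The *test points* of $z$ are the $2k$ points $y\pm rd^i$.

We use the following known facts (cf. [16, Section 5]). Linear images of log-concave distributions are log-concave. If a real random variable $Y$ has a log-concave density, mean $0$ and variance $1$, then

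$$\text{its density is at most }1,\qquad \Pr(Y\ge0)\ge\exp(-1),\qquad \Pr(|Y|>t)\le\exp(1-t). \tag{7}$$

PROPOSITION 4. *Let $z,w\in\mathbb R^k$, and let $y$, $\sigma$ and the test points be those of $z$.*

*(i) $\Phi(w)\le\operatorname{ex}_U(w)$. If $\lambda\cdot w$ varies by at most $30k$ on $U^*$, then $\operatorname{ex}_U(w)\le\Phi(w)+\tau\Lambda$.*

*(ii) The test points lie in the interior of $U^*$.*

*(iii) $\Phi(w)-\Phi(z)\ge y\cdot(w-z)$. For every test point $y'$, we also have $\Phi(w)-\Phi(z)\ge y'\cdot(w-z)-\omega$.*

*(iv) If $\sigma(w-z)\le\tau/2$, then $\Phi(w)-\Phi(z)\le y\cdot(w-z)+2\tau$.*

*Proof.* (i) The first inequality is clear. For the second, shrink $U^*$ by the factor $\tau/(30k)$ towards a maximizer of $\lambda\cdot w$. On this copy, $\lambda\cdot w-1\ge\operatorname{ex}_U(w)-\tau$. Hence

$$\operatorname{ex}_U(w)\le\Phi(w)+\tau\big(1+k\ln(30k/\tau)\big).$$

Since $\tau\ge\varepsilon/(240kL)$ and $k,L\le1/\varepsilon$, we have $30k/\tau\le7200\,\varepsilon^{-4}$. As $L\ge\ln2$, it follows that $1+k\ln(30k/\tau)\le1+17kL\le\Lambda$.

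(ii) By (7), a variable $Y$ as above satisfies

$$\Pr(Y>t)\ge\exp(-1)-t\qquad(t\ge0). \tag{8}$$

Hence, for every $p\ne0$,

$$\max_{\lambda\in U^*}\lambda\cdot p\ \ge\ y\cdot p+\exp(-1)\,\sigma(p)\ >\ (y\pm rd^i)\cdot p.$$

The claim follows by separation.

(iii) We may assume $p=w-z\ne0$. Let $s=\sigma(p)/\tau$, and let $Y=(\lambda-y)\cdot p/\sigma(p)$ with $\lambda$ distributed according to $\mu_z$. Then

$$\Phi(w)-\Phi(z)=y\cdot p+\tau\ln\mathbf E\exp(sY). \tag{9}$$

Write $t_+=\max\{t,0\}$. By (8), $\mathbf E\,Y_+^2=\int_0^\infty2t\Pr(Y>t)\,dt\ge\exp(-3)/3$. The inequality $\exp(t)\ge1+t+t_+^2/2$ therefore gives $\mathbf E\exp(sY)\ge1+s^2/121$. Thus $\ln\mathbf E\exp(sY)\ge s^2/128$ for $s\le1$. This logarithm is convex in $s$ and vanishes at $0$, so

$$\ln\mathbf E\exp(sY)\ge\min\{s^2,s\}/128\qquad(s\ge0).$$

This proves the first inequality. Moreover, $y\cdot p\ge y'\cdot p-r\tau s$. Since $r\le1/128$, we have $\min\{s^2,s\}/128-rs\ge-32r^2$ for all $s\ge0$. This proves the second inequality.

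(iv) By the tail bound in (7), $\mathbf E\exp(|Y|/2)\le1+\exp(1)<\exp(2)$. Now use (9). □

The second inequality in (iii) is the reason for testing away from the mean. A change which is profitable at a test point may be unprofitable at the mean, but the curvature of $\Phi$ makes up for all but $\omega$ of the difference.

### 3.3. ASCENT STEP

The following procedure is applied to a point $z\in S$ with $\operatorname{ex}_U(z)\ge H$. The set $U$ stays fixed while it runs.

**Procedure Ascent$(S,U,z,H)$:**

For each test point $y'$ of $z$, compute an answer $z'$ for $S$ at $y'$. If one of them satisfies

$$y'\cdot(z'-z)>2\omega, \tag{10}$$

then set $z\leftarrow z'$ and repeat. Otherwise return $z$.

The next proposition is the central step. The set $T$ in it is not known to the procedure.

PROPOSITION 5. *Assume (5). The procedure stops after computing $O(k^{7/2}L)$ answers. Let $z$ be the point returned, and let $T\subset S$ be any finite set with $S\subset(1+\delta)T^{**}$. Then some $a\in T$ satisfies*

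$$\operatorname{ex}_U(a)\ge\frac H2\qquad\text{and}\qquad \operatorname{ex}_{U\cup\{z\}}(a)\le\frac12\operatorname{ex}_U(a).$$

*Proof.* For points of $S$, the scalar product with $\lambda\in U^*$ lies in $[0,R]$, and $R\le2k$. By Proposition 4(i), the initial point has $\Phi(z)\ge H-\tau\Lambda=3\tau\Lambda$, and all points of $S$ have $\Phi\le R-1\le(2+\sqrt k)H$. By (10) and Proposition 4(iii), each move increases $\Phi$ by more than $\omega$. There are therefore at most $(2+\sqrt k)H/\omega=O(k^{5/2}L)$ moves. Each round of tests requires $2k$ answers, which gives the first assertion. The point returned satisfies

$$\Phi(z)\ge3\tau\Lambda. \tag{11}$$

Let $y$, $d^i$ and $\sigma$ belong to this point. The test points lie in $U^*$, so by (6) an answer at a test point has additive error at most $\omega$. Since (10) fails,

$$h_S(y')\le y'\cdot z+3\omega\qquad\text{for all test points }y'. \tag{12}$$

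Choose $a\in T$ maximizing $y\cdot a$. Then $y\cdot a\ge h_S(y)-\delta R\ge y\cdot z-\omega$. Put $p=a-z$. Since $a\in S$, inequality (12) gives $(y\pm rd^i)\cdot p\le3\omega$ for all $i$. Consequently,

$$-\omega\le y\cdot p\le3\omega,\qquad |d^i\cdot p|\le\frac{4\omega}r=128\tau r,\qquad \sigma(p)\le128\tau r\sqrt k=\frac\tau{16}. \tag{13}$$

We first bound the old excess of $a$ from below. By Proposition 4(i) and (iii), and by (11) and (13),

$$\operatorname{ex}_U(a)\ge\Phi(a)\ge\Phi(z)-\omega\ge\tfrac23\Phi(z)\ge2\tau\Lambda=\frac H2. \tag{14}$$

To bound the new excess from above, consider the extrapolated point $w=z+8p=8a-7z$. It need not belong to $S$. By (13), we have $\sigma(w-z)\le\tau/2$ and $y\cdot(w-z)\le24\omega\le\tau$. Proposition 4(iv) gives $\Phi(w)\le\Phi(z)+3\tau$. On $U^*$, the values $\lambda\cdot w$ lie in $[-7R,8R]$, an interval of length at most $30k$. Hence, by Proposition 4(i) and (11),

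$$\operatorname{ex}_U(w)\le\Phi(z)+3\tau+\tau\Lambda\le2\Phi(z).$$

Now let $\lambda\in(U\cup\{z\})^*$. Then $\lambda\in U^*$ and $\lambda\cdot z\le1$. Since $a=\frac78z+\frac18w$,

$$\lambda\cdot a-1\le\tfrac18\operatorname{ex}_U(w)\le\tfrac14\Phi(z)\le\tfrac12\operatorname{ex}_U(a),$$

where the last inequality follows from (14). □

### 3.4. THE ALGORITHM

**Sandwich Algorithm:**

**Initialization:**

Compute $z^1,\dots,z^k$ and scale the criteria as in (4). Set $A=\{z^1,\dots,z^k\}$, $B=\{e^i/(1+\eta):i=1,\dots,k\}$ and $q=1$.

**Iteration $q$:**

1. Compute $g=g(A,B)$ and a pair $(\lambda,v)$ attaining it in (2). If $g\le\varepsilon$, stop.
2. Define $H>0$ by $(1+\eta)(1+H)^2=1+g$. Make a call with weight $\lambda$, obtaining $z$.
3. If $\lambda\cdot z\ge1+H$, add to $A$ the point returned by Ascent$(G,A,z,H)$. Otherwise, add to $B$ the point returned by Ascent$(G^*,B,b(\lambda,z),H)$.
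4. Go to iteration $q+1$.

THEOREM 1. *Let $k\ge2$, $0<\varepsilon\le1/k$, $L=\ln(1/\varepsilon)$ and $\delta=2^{-28}\varepsilon/(k^2L)$. For every problem (MOP), and for any solver of weighted sums with relative accuracy $\delta/3$, the algorithm stops after*

$$O\big(k^{9/2}L^3\,N(\delta)\big)$$

*calls. It returns an $\varepsilon$-certificate $(A,B)$ with $A\subset c(X)$ and*

$$|A|\le k+O(L)\,n(G,\delta),\qquad |B|\le k+O(L)\,n(G^*,\delta).$$

*The implied constants are absolute.*

*Proof.* We first check that Proposition 5 applies with $R=1+g$. Initially $A^*\subset[0,1]^k$ and $B^*=[0,1+\eta]^k$, and both sets only shrink. Therefore $R\le(1+\eta)k\le2k$ and $1+H\le\sqrt k$. Since $G\subset B^*$ and $G^*\subset A^*$, we have $h_G\le R$ on $A^*$ and $h_{G^*}\le R$ on $B^*$.

From $g>\varepsilon$ and $(1+\eta)(1+\varepsilon/3)^2\le1+\varepsilon$ we obtain $H\ge\varepsilon/3$. If $H\le1$, then $R\le4(1+\eta)\le13H/\varepsilon$. If $H>1$, then $R\le2k\le13H/\varepsilon$. In either case $\eta R\le H$, so

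$$H\le R-1=H(2+H)+\eta(1+H)^2\le(2+\sqrt k)H.$$

Thus (5) holds for both pairs $(S,U)=(G,A)$ and $(S,U)=(G^*,B)$.

In the first case of Step 3, $\operatorname{ex}_A(z)\ge H$ because $\lambda\in A^*$. In the second case,

$$b(\lambda,z)\cdot v=\frac{1+g}{(1+\eta)\,\lambda\cdot z}>1+H.$$

Since $v\in B^*$, this gives $\operatorname{ex}_B(b(\lambda,z))\ge H$.

Now fix a set $T\subset G$ with $|T|=n(G,\delta)$ and $G\subset(1+\delta)T^{**}$. The excess of each $a\in T$ over $A$ is initially at most $2k$ and never increases. By Proposition 5, each iteration which enlarges $A$ at least halves one of these excesses, and the excess halved was at least $\varepsilon/6$. For a given $a$ this can happen at most $1+\log_2(12k/\varepsilon)=O(L)$ times. Hence $A$ is enlarged in at most $O(L)\,n(G,\delta)$ iterations. The same argument for $G^*$ shows that $B$ is enlarged in at most $O(L)\,n(G^*,\delta)$ iterations.

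By Propositions 3 and 5, an iteration of the first kind needs $O(k^{7/2}L)$ calls, and one of the second kind needs $O(k^{9/2}L^2)$ calls. Every point added to $A$ is an outcome returned by a call. □

The algorithm uses no information about $N$. The change of tolerance from $\varepsilon$ to $\delta$ does not affect the exponent of convergence.

PROPOSITION 6. *Fix a problem (MOP), and let $q(\varepsilon)$ be the number of calls made by the algorithm. Then*

$$\limsup_{\varepsilon\to0}\frac{\ln q(\varepsilon)}{\ln(1/\varepsilon)}=\limsup_{\varepsilon\to0}\frac{\ln N(\varepsilon)}{\ln(1/\varepsilon)}.$$

*No method as in Proposition 1(ii) has a smaller exponent on this problem.*

*Proof.* We have $q(\varepsilon)\ge\max\{|A|,|B|\}\ge N(\varepsilon)$ by Proposition 1(i). The opposite inequality between the limits follows from Theorem 1, since $\ln(1/\delta)/\ln(1/\varepsilon)\to1$. The last statement is Proposition 1(ii). □

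REMARK 1. If $G$ is a polytope with at most $m$ vertices and at most $m$ facets, then $N(\delta)\le m$ for all $\delta$. The algorithm then makes $O(k^{9/2}L^3m)$ calls, even with the inexact solver. The same bound holds whenever $G$ and $G^*$ merely have $\delta$-approximations of size $m$, however complicated they are on a finer scale.

## 4. Comparison with conical partitions

Let $\gamma=h_{G^*}$ be the gauge of $G$. It is sublinear and nondecreasing on $\mathbb R^k_+$. For a nonnegative vector, $|\cdot|$ denotes the sum of its coordinates.

Let $K$ be a cone generated by linearly independent points $v^1,\dots,v^k\in G$, and let $V$ be the matrix with these columns. The accuracy of the inner simplex of $K$ is measured by

$$t(K)=\max\{|\alpha|:\alpha\ge0,\ V\alpha\in G\}.$$

This is the quantity used for $k=2$ in [21, Problem (20)], with the outcome set replaced by $G$. Let $M(\varepsilon)$ be the least number of such cones which cover $\mathbb R^k_+$ and all satisfy $t(K)\le1+\varepsilon$. Whatever its subdivision rule, a conical algorithm which reaches this accuracy on all cones generates at least $M(\varepsilon)$ of them.

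### 4.1. AN UPPER BOUND AT THE SAME ACCURACY

In the following comparison, both sides have the same tolerance. The proof places a geometric grid in each cone. A related count of the Hilbert volume of a polytope in terms of its flags is due to Vernicos and Walsh [22].

PROPOSITION 7. *For each $k$ there is a constant $C_k$ such that, for all problems (MOP) and all $0<\varepsilon\le1/k$, the algorithm makes at most $C_kL^{2k+3}M(\varepsilon)$ calls.*

*Proof.* Put $\theta=\delta/(8\varepsilon)$. Let $J$ be the least integer with $\beta_0:=(1+\theta)^{-J}\le\delta/(8k)$, and let

$$\Gamma=\{(1+\theta)^{-j}:j=0,\dots,J\}.$$

Then $J=O(k^2L^2)$. By Theorem 1, it suffices to prove $N(\delta)\le(J+2)^kM(\varepsilon)$.

Fix a cone with $t(K)\le1+\varepsilon$. Then $|\alpha|/(1+\varepsilon)\le\gamma(V\alpha)\le|\alpha|$ for $\alpha\ge0$. The function

$$\chi(\alpha)=|\alpha|-\gamma(V\alpha)$$

is concave and positively homogeneous, with $0\le\chi(\alpha)\le\varepsilon|\alpha|$. It is therefore superadditive and nondecreasing. In what follows let $|\alpha|=1$, so that $\gamma(V\alpha)\ge2/3$.

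*Points.* Let $T$ consist of the points $V\beta/\gamma(V\beta)\in G$ with $0\ne\beta\in(\Gamma\cup\{0\})^k$. Let $\gamma_T$ be the gauge of $T^{**}$. Obtain $\alpha'$ from $\alpha$ by replacing the coordinates below $\beta_0$ by zero.

The vector $\alpha'$ is a convex combination of grid vectors $\beta\ge\alpha'/(1+\theta)$. Each of them satisfies $\chi(\beta)\ge\chi(\alpha')/(1+\theta)\ge\chi(\alpha')-\theta\varepsilon$, and $\gamma_T(V\beta)\le|\beta|-\chi(\beta)$. Averaging gives $\gamma_T(V\alpha')\le\gamma(V\alpha')+\theta\varepsilon$. Since $\gamma_T(v^i)\le1$, we also have $\gamma_T(V(\alpha-\alpha'))\le\delta/8$. Thus

$$\gamma_T(V\alpha)\le\gamma(V\alpha)+\delta/4\le(1+\delta)\gamma(V\alpha).$$

*Inequalities.* For each $\beta\in\Gamma^k$ choose $b^\beta\in G^*$ with $b^\beta\cdot V\beta=\gamma(V\beta)$. Obtain $\alpha''$ from $\alpha$ by raising the coordinates below $\beta_0$ to $\beta_0$. Choose $\beta\in\Gamma^k$ with $\alpha''\le\beta\le(1+\theta)\alpha''$.

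The linear form $\alpha\mapsto|\alpha|-b^\beta\cdot V\alpha$ has the nonnegative coefficients $1-b^\beta\cdot v^i$. Hence

$$|\alpha|-b^\beta\cdot V\alpha\le\chi(\beta)\le(1+\theta)\chi(\alpha'')\le\chi(\alpha)+\delta/8+2\theta\varepsilon.$$

So $b^\beta\cdot V\alpha\ge\gamma(V\alpha)-3\delta/8\ge3/8$, and therefore $\gamma(V\alpha)\le(1+\delta)\,b^\beta\cdot V\alpha$.

Taking the unions of these points and of these inequalities over $M(\varepsilon)$ covering cones proves the bound on $N(\delta)$. □

### 4.2. A PROBLEM ON WHICH ALL CONICAL PARTITIONS ARE LARGE

There is no such bound in the opposite direction.

PROPOSITION 8. *For every $k$ divisible by three, there is a problem with linear criteria and a convex feasible set such that, for $0<\varepsilon\le1/k$,*

$$M(\varepsilon)\ge(3k^3\varepsilon)^{-k/6},$$

*while the algorithm makes at most $C'_k\,\varepsilon^{-1/2}L^{7/2}$ calls. The constant $C'_k$ depends only on $k$.*

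*Proof.* Let $k=3\ell$, and divide $z\in\mathbb R^k_+$ into $\ell$ blocks $(u_i,u'_i,w_i)$. Put

$$\kappa(u,u')=\frac{uu'}{u+u'},\quad \kappa(0,0)=0,\qquad \kappa_\theta(u,u')=(1-\theta)^2u+\theta^2u'\quad(0\le\theta\le1).$$

For $(u,u')=s(\theta',1-\theta')$, direct calculation gives

$$\kappa_\theta(u,u')-\kappa(u,u')=s(\theta-\theta')^2. \tag{15}$$

Define

$$\psi(z)=\max\Big\{0,\ \max_i\big(w_i-\kappa(u_i,u_i')\big)\Big\},\qquad \gamma(z)=|z|+\psi(z).$$

By (15), $\gamma$ is the maximum of the linear forms

$$|z|\qquad\text{and}\qquad |z|+w_i-\kappa_\theta(u_i,u'_i), \tag{16}$$

whose coefficients are nonnegative. Take $X=\{z\ge0:\gamma(z)\le1\}$ and $c(z)=z$. Then $G=X$, and $\gamma$ is its gauge. Let $\pi_i(\theta)$ be the vector whose $i$th block is $(\theta,1-\theta,\theta(1-\theta))$ and whose other blocks vanish. Note that $\psi(\pi_i(\theta))=0$.

We first bound $N(\delta)$. Let $m=\lceil\delta^{-1/2}\rceil$ and $\Theta=\{0,1/m,\dots,1\}$. By (15), the maximum of the forms (16) with $\theta\in\Theta$ is at least $(1-\delta/4)\gamma$. Hence $n(G^*,\delta)\le\ell(m+1)+1$.

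For $I\subset\{1,\dots,\ell\}$, let $\mathbf 1_I$ have $w_i=1$ for $i\in I$ and all other coordinates zero. Let $T\subset G$ consist of the points $\pi_i(\theta)/|\pi_i(\theta)|$ with $\theta\in\Theta$, and of the points $\mathbf 1_I/(|I|+1)$. Let $\gamma_T$ be the gauge of $T^{**}$.

For any $\theta'\in[0,1]$, the vector $\pi_i(\theta')$ is a convex combination of its two neighbors on the grid plus $\zeta\mathbf 1_{\{i\}}$, where $0\le\zeta\le\delta/4$. Since $\gamma_T(\mathbf 1_{\{i\}})\le2$, we get $\gamma_T(\pi_i(\theta'))\le(1+\delta)|\pi_i(\theta')|$.

Write an arbitrary $z\ge0$ as $z'+z''$, where $z''$ has the blocks $(0,0,(w_i-\kappa(u_i,u'_i))_+)$. Then $z'$ is a nonnegative combination of vectors $\pi_i(\theta')$, so $\gamma_T(z')\le(1+\delta)|z'|$. The vector $z''$ is a nonnegative combination of vectors $\mathbf 1_I$, namely of its level sets, with coefficients summing to $\psi(z)$. So $\gamma_T(z'')\le|z''|+\psi(z)$. Altogether $\gamma_T\le(1+\delta)\gamma$, and

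$$N(\delta)\le\ell(m+1)+2^\ell.$$

The bound on the number of calls now follows from Theorem 1.

It remains to bound $M(\varepsilon)$. For $\theta\in[0,1]^\ell$ put $y(\theta)=\sum_i\pi_i(\theta_i)$. Then $\gamma(y(\theta))=|y(\theta)|\le2\ell$. Suppose that $y=y(\theta)=\sum_j\alpha_jv^j$ lies in a cone with $t(K)\le1+\varepsilon$. Then $|\alpha|\le(1+\varepsilon)|y|$. Since $\gamma(v^j)\le1$,

$$\sum_j\alpha_j\psi(v^j)\le|\alpha|-|y|\le2\ell\varepsilon.$$

Write the first two coordinates of the $i$th block of $v^j$ as $s_{ij}(\theta_{ij},1-\theta_{ij})$. Then $\sum_j\alpha_js_{ij}=1$. The linear form $\kappa_{\theta_i}(u_i,u_i')-w_i$ vanishes at $y$. By (15), its value at $v^j$ is at least $s_{ij}(\theta_i-\theta_{ij})^2-\psi(v^j)$. Therefore

$$\sum_j\alpha_js_{ij}(\theta_i-\theta_{ij})^2\le2\ell\varepsilon.$$

It follows that each $\theta_i$ is within $\sqrt{2\ell\varepsilon}$ of one of the $k$ numbers $\theta_{i1},\dots,\theta_{ik}$, which depend only on the cone. The parameters $\theta$ covered by one cone thus have measure at most

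$$\big(2k\sqrt{2\ell\varepsilon}\big)^\ell\le(3k^3\varepsilon)^{k/6}.$$

Since the cones must cover all of $[0,1]^\ell$, the assertion follows. □

## 5. Concluding remarks

Theorem 1 compares the algorithm with the lower bound of Proposition 1 at the finer tolerance $\delta$. We do not know whether $N(\delta)$ can be replaced by $N(\varepsilon/2)$. Propositions 6 and 7 are two comparisons in which this change of tolerance disappears.

We have counted the scalar programs over $X$. The bilinear problem (2) and the moments of $\mu_z$ involve only known polytopes in $\mathbb R^k$ and are assumed to be computed exactly. No running time polynomial in $k$ is claimed for them. The constants have not been optimized, and no computational experiments have been made.

Finally, the optimality statements concern the approximation of the whole efficient surface, which by Proposition 2 serves all functions $f$ at once in the convex case. For one particular $f$, a branch and bound method may discard cones before they become accurate, and our lower bounds do not apply to it.

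## References

1. Alshahrani, M. (2026), Convergence rates for $\ell_p$ norm minimization in convex vector optimization, arXiv:2605.14324.
2. Aneja, Y.P. and Nair, K.P.K. (1979), Bicriteria transportation problem, *Management Science* 25: 73–78.
3. Ararat, Ç., Ulus, F. and Umer, M. (2024), Convergence analysis of a norm minimization-based convex vector optimization algorithm, *SIAM Journal on Optimization* 34: 2700–2728.
4. Benson, H.P. (1998), An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem, *Journal of Global Optimization* 13: 1–24.
5. Bhattacharyya, C., Kannan, R. and Kumar, A. (2024), Random separating hyperplane theorem and learning polytopes, *Proceedings of ICALP 2024*.
6. Bubeck, S. and Eldan, R. (2019), The entropic barrier: exponential families, log-concave geometry, and self-concordance, *Mathematics of Operations Research* 44: 264–276.
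7. Clarkson, K.L. (1993), Algorithms for polytope covering and approximation, *Lecture Notes in Computer Science* 709: 246–252.
8. Daskalakis, C., Diakonikolas, I. and Yannakakis, M. (2016), How good is the Chord algorithm?, *SIAM Journal on Computing* 45: 811–858.
9. Diakonikolas, I. and Yannakakis, M. (2008), Succinct approximate convex Pareto curves, *Proceedings of SODA 2008*, 74–83.
10. Dobkin, D., Edelsbrunner, H. and Yap, C.K. (1986), Probing convex polytopes, *Proceedings of STOC 1986*, 424–432.
11. Fulkerson, D.R. (1972), Anti-blocking polyhedra, *Journal of Combinatorial Theory, Series B* 12: 50–71.
12. Gritzmann, P., Klee, V. and Westwater, J. (1995), Polytope containment and determination by linear probes, *Proceedings of the London Mathematical Society* 70: 691–720.
13. Grünbaum, B. (1960), Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics* 10: 1257–1261.
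14. Klamroth, K., Tind, J. and Wiecek, M.M. (2002), Unbiased approximation in multicriteria optimization, *Mathematical Methods of Operations Research* 56: 413–437.
15. Lotov, A.V., Bushenkov, V.A. and Kamenev, G.K. (2004), *Interactive Decision Maps: Approximation and Visualization of Pareto Frontier*, Kluwer, Boston.
16. Lovász, L. and Vempala, S. (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms* 30: 307–358.
17. Newman, D.J. (1965), Location of the maximum on unimodal surfaces, *Journal of the ACM* 12: 395–398.
18. Philip, J. (1972), Algorithms for the vector maximization problem, *Mathematical Programming* 2: 207–229.
19. Rennen, G., van Dam, E.R. and den Hertog, D. (2011), Enhancement of sandwich algorithms for approximating higher-dimensional convex Pareto sets, *INFORMS Journal on Computing* 23: 493–517.
20. Rote, G. (1992), The convergence rate of the sandwich algorithm for approximating convex functions, *Computing* 48: 337–361.
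21. Thoai, N.V. (2000), Conical algorithm in global optimization for optimizing over efficient sets, *Journal of Global Optimization* 18: 321–336.
22. Vernicos, C. and Walsh, C. (2018), Flag-approximability of convex bodies and volume growth of Hilbert geometries, arXiv:1809.09471.
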